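\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Pool}{\mathsf{Pool}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\iszero}{\mathrm{iszero}}
\newcommand{\helly}{\mathrm{helly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prev}{\mathrm{prev}}
\newcommand{\done}{\mathrm{done}}

\title{A Short Proof that Looped Transformers\\ Simulate Hypergraph Algorithms}
\author{Claude}
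\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Looped Transformers of constant depth and width can execute algorithms on hypergraphs. Huang, Liang, Shi, Song and Zhuang give a 10-layer construction for a degradation procedure and an 11-layer construction for a Helly procedure, both assembled from a library of hand-built weight matrices. We give a short, self-contained proof of both theorems in the same architecture. We store each index as a one-hot column and each bit as a constant column. All control flow then becomes a Boolean function of the entries of one row, and a single lemma replaces the library. Each procedure takes 3 layers and works for arbitrary positive real weights. The same lemma gives a 6-layer recognizer for the Helly property and a 9-layer simulation of Dijkstra's algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

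Neural algorithmic reasoning~\cite{vb21} asks whether a neural network can follow a classical algorithm step by step. A Transformer~\cite{vsp17} applied repeatedly to its own output is a natural candidate, since one pass can play the role of one iteration. Such looped Transformers can act as programmable computers~\cite{grs23}. With attention heads that multiply by an adjacency matrix, they execute graph algorithms at a width independent of the graph~\cite{bf24}.

Huang, Liang, Shi, Song and Zhuang~\cite{hls25} carry this over to hypergraphs, using the incidence matrix. Following~\cite{bf24}, they keep scalars in the top row of the state matrix, arrays in the other rows, and indices as points on a circle. Data must then be moved between these formats. Their paper builds ten primitives entry by entry, and its two main theorems use seven of them. This suggests a question:

\begin{center}
\emph{Is there a layout of the state in which these simulations\\ can be read directly from the pseudocode?}
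\end{center}

\paragraph{Our Contribution.}
There is. Store an index $j$ as the one-hot column $\chi_j$, which occupies a single feature, and repeat each bit in every row. Reading hyperedge $j$ is now the product $\wt A\chi_j$. Incrementing $j$ is a shift, and marking $j$ as visited is an OR with $\chi_j$. Every row sees every control bit, so nested conditionals form one truth table.
\begin{itemize}
\item We prove both main theorems of~\cite{hls25} with 3 layers each (Theorems~\ref{thm:deg} and~\ref{thm:helly}). The whole proof is one lemma and two programs of three rounds. It uses no outside result and no bound or gap condition on the weights.
\item As printed in~\cite{hls25}, the degradation procedure ignores the current vertex, and the Helly procedure does not decide the Helly property. Besides simulating the printed procedures, we repair one line in each and simulate the repaired versions. This also gives Dijkstra's algorithm in 9 layers, compared with 27 in~\cite{hls25}.
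\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:op} states the lemma behind them. Section~\ref{sec:sim} treats the repaired procedures and Dijkstra's algorithm, and Section~\ref{sec:concl} concludes. The complete proof of the main theorems is in Appendices~\ref{app:op} and~\ref{app:main}.

\section{Related Work}\label{sec:related}

\subsection{Neural Networks that Execute Algorithms}
Viewing a Transformer as a program on columns, with attention moving data and the MLP acting on each row, is the idea of RASP~\cite{wgy21}. Tracr~\cite{lkf23} and ALTA~\cite{sce24} compile such programs to weights. Yin and Gao~\cite{yg26} compile finite-control programs for a softmax decoder. Our Lemma~\ref{lem:round} is a small compiler of this kind, and its ingredients are standard. Truth tables, minima, cancellation of the residual connection, predecessor heads and lookup heads are all collected in~\cite{ywx25}. Averaging over ties in hard attention, on which our sign test rests, is already exploited in~\cite{pmb19}. What we add is the observation that, in the right layout, these few ingredients give the theorems of~\cite{hls25} directly.

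\subsection{Hypergraphs}
Incidence matrices are the usual interface between hypergraphs and neural networks~\cite{fyz19}. Representing vertices by indicator vectors is routine in the linear-algebraic approach to graph algorithms~\cite{kg11}. The test for the Helly property by triples of vertices is due to Berge and Duchet~\cite{bd75}; see also~\cite{dps09,bre13}.

\subsection{Looped Transformers}
Sharing weights across depth goes back to the Universal Transformer~\cite{dgv19}. The closest works to ours are~\cite{hls25} and its predecessor~\cite{bf24}, from which we take the architecture and the circular positional encoding. The read head of~\cite{bf24} already creates an indicator column temporarily; we make that column the stored form of the index. In a different model, with chain of thought and bilinear maps, Dutta, Chakrabarty and Das~\cite{dcd26} simulate Dijkstra's algorithm on graphs in two layers. They select the next vertex by attention, as we do in Section~\ref{sec:dij}.

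\section{Preliminaries}\label{sec:prelim}

After fixing notation, we recall from~\cite{hls25} the notion of simulation, the representation of hypergraphs, and the architecture.

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$. A \emph{column} is a vector in $\R^K$ indexed by $U=\{0,\dots,K-1\}$. It is \emph{Boolean} if its entries lie in $\{0,1\}$. We write $\one$ for the all-ones column and $\chi_j$ for the indicator of $j\in U$, and we put $\chi_K=0$. The shift matrix $S$ is defined by $S\chi_j=\chi_{j+1}$ for $j\in U$.

Let $\phi(z)=\max(z,0)$, and let $\I[\cdot]$ be the truth value of a condition. The expression $(b\,?\,p:q)$ equals $p$ if $b=1$ and $q$ if $b=0$. These operations, the Boolean connectives, and the two-argument $\min$ and $\max$ act entrywise on columns.

\subsection{Simulation}
\begin{definition}[Simulation, \cite{bf24,hls25}]
A network $h_T$ simulates an algorithm with step function $h_F$ if $h_F=g_d\circ h_T\circ g_e$ for an encoding $g_e$ and a decoding $g_d$.
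\end{definition}
Our encoding (Definition~\ref{def:enc}) is injective and does not look at the incidence matrix. For each state $\xi$ we prove
\begin{equation}\label{eq:sim}
h_T(g_e(\xi),\wt A)=g_e(h_F(\xi)).
\end{equation}
This gives simulation with $g_d=g_e^{-1}$. It also shows that each output is a valid input for the next pass.

\subsection{Hypergraph}
A weighted hypergraph $H$ has vertex set $[n_v]$, hyperedges $e_1,\dots,e_{n_e}\subseteq[n_v]$, and real weights $w(e_j)>0$, where $n_v,n_e\ge1$. Put $K=\max\{n_v,n_e\}+1$.

\begin{definition}[Padded incidence matrix]
For $i,j\in U$, let $\wt A_{i,j}=w(e_j)$ if $j\in[n_e]$ and $i\in e_j$, and let $\wt A_{i,j}=0$ otherwise.
\end{definition}

Arrays in~\cite{hls25} are padded to have entries $1,\dots,K-1$. We treat entry $0$ as one more padding entry, which does not affect the others.

\begin{definition}[Helly property]
A nonempty family of hyperedges is \emph{intersecting} if any two members, equal or not, meet. The hypergraph is \emph{Helly} if every intersecting family has a common vertex.
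\end{definition}

\subsection{Looped Transformers}
\begin{definition}[Transformer, \cite{hls25}]\label{def:tf}
Let $X\in\R^{K\times d}$. The hardmax $\sigma$ replaces each row of a matrix by the uniform distribution on its maximal entries. A head computes
\[
\psi(X)=M\,\sigma(XW_QW_K^\top X^\top)\,XW_V,\qquad M\in\{I_K,\wt A,\wt A^\top\},
\]
with $W_Q,W_K\in\R^{d\times2}$ and $W_V\in\R^{d\times d}$. A layer is $f_{\rm mlp}\circ f_{\rm attn}$, where
\[
f_{\rm attn}(X)=X+\sum_{\text{heads}}\psi(X),\qquad
f_{\rm mlp}(X)=X+\phi(\phi(\phi(XW^{(1)})W^{(2)})W^{(3)})W^{(4)},
\]
and $W^{(k)}\in\R^{d\times d}$. A transformer $h_T$ is a composition of layers. It is looped by repeating $X\gets h_T(X,\wt A)$ while a designated termination entry in row $0$ is zero.
\end{definition}

A head with zero weights contributes nothing, and a layer with zero weights is the identity. A construction can therefore be padded to any larger number of heads or layers.

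\begin{definition}[Positional encoding, \cite{bf24,hls25}]
Fix an angle $\wh\delta>0$ and put $N_{\max}=\lfloor2\pi/\wh\delta\rfloor$. Let $p_i=(\sin i\wh\delta,\cos i\wh\delta)$, and let $R$ be the rotation matrix with $p_iR=p_{i+1}$. The matrix $P\in\R^{K\times2}$ has rows $p_0,\dots,p_{K-1}$.
\end{definition}

As in the proofs of~\cite{hls25}, arithmetic is exact, and precision enters through the size limit $K\le N_{\max}$.

\section{Main Results}\label{sec:main}

Sections~\ref{sec:deg} and~\ref{sec:helly} state the two theorems. After padding with identity layers, they give Theorems~4.1 and~4.2 of~\cite{hls25}. Section~\ref{sec:discuss} compares the constructions.

\subsection{Degradation}\label{sec:deg}
The degradation procedure scans the hyperedges and keeps an array $c$ of running minima, with a constant $\Omega>0$ standing for infinity. Algorithm~\ref{alg:deg} restates it with shorter names.\footnote{In~\cite{hls25}, $j,c,s,t$ are the idx, candidates, visit and termination variables with subscript ``hyperedge'', and $t_{\min}$ is the caller's flag $\mathrm{termination}_{\min}$. We write out the re-initialization, which is elided there. The termination test there names $\mathrm{visit}_{\min}$, which we take to be a misprint for $s$. For the literal reading, replace $\Min(s)$ by $\Min(\mathrm{visit}_{\min})$ in our proof.}

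\begin{algorithm}[!ht]
\caption{Degradation, Algorithm 2 in~\cite{hls25}}\label{alg:deg}
\begin{algorithmic}[1]
\Statex Initially $j=0$, $c=\Omega\one$, $s=s^\circ$ and $t=0$, where $s^\circ_i=\I[i\notin[n_e]]$. One step is:
\State \textbf{if} $t=1$ \textbf{then} $j\gets0$; $c\gets\Omega\one$; $s\gets s^\circ$; $t_{\min}\gets0$\label{ln:reset}
\State $j\gets j+1$; $s_j\gets1$\label{ln:inc}
\State $\val\gets\wt A_{*,j}$; $\iszero\gets\I[\val\le0]$; $\val\gets(\iszero\,?\,\Omega:\val)$\label{ln:val}
\State $c\gets\min(c,\val)$\label{ln:min}
\State $t\gets\I[s\text{ has no zero entry}]$; $t_{\min}\gets t_{\min}\wedge t$\label{ln:term}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Degradation, informal version of Theorem~\ref{thm:deg:formal}]\label{thm:deg}
One looped transformer with 3 layers, 3 heads per layer and feature dimension $O(1)$ simulates Algorithm~\ref{alg:deg} on all weighted hypergraphs with $n_v,n_e<\lfloor2\pi/\wh\delta\rfloor$.
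\end{theorem}

\subsection{Helly}\label{sec:helly}
The Helly procedure runs through triples of indices and tests, for each triple, whether three sets have a common element. One step is one iteration of the loop in Algorithm~\ref{alg:helly}. Section~\ref{sec:recog} explains how line~\ref{ln:sets} must be changed for the procedure to decide the Helly property.

\begin{algorithm}[!ht]
\caption{Helly, Algorithm 5 in~\cite{hls25}}\label{alg:helly}
\begin{algorithmic}[1]
\State $(x,y,v)\gets(0,1,0)$; $\helly\gets1$; $t\gets0$
\While{$t=0$}
\State $(h_1,h_2,h_3)\gets(\I[\wt A_{*,x}>0],\ \I[\wt A_{*,y}>0],\ \I[\wt A_{*,v}>0])$\label{ln:sets}
\State \textbf{if} $h_1\wedge h_2\wedge h_3$ is the zero column \textbf{then} $\helly\gets0$; $t\gets1$\label{ln:test}
\State $v\gets v+1$
\State \textbf{if} $v>n_v$ \textbf{then} $v\gets1$; $y\gets y+1$
\State \textbf{if} $y>n_v$ \textbf{then} $x\gets x+1$; $y\gets x+1$
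\State \textbf{if} $x=n_v$ \textbf{then} $t\gets1$\label{ln:last}
\EndWhile
\State \Return $\helly$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Helly, informal version of Theorem~\ref{thm:helly:formal}]\label{thm:helly}
One looped transformer with 3 layers, 3 heads per layer and feature dimension $O(1)$ simulates Algorithm~\ref{alg:helly} on all weighted hypergraphs with $n_v,n_e<\lfloor2\pi/\wh\delta\rfloor$.
\end{theorem}

\subsection{Further Discussion}\label{sec:discuss}
One pass still performs one full step, so the smaller depth does not cost extra loops. The two constructions use only 4 and 8 nonzero heads in total. Giving each head its own layer yields single-head transformers with 4 and 8 layers, still within the bounds of~\cite{hls25}.

The comparison primitive of~\cite{hls25} is a ReLU ramp, which needs unequal inputs to differ by at least $1/\Omega$. We compare by hardmax and need no gap. This relies on exact ties, and we make no claim about softmax or rounded arithmetic.

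\section{Key Operation Implementation}\label{sec:op}

We first fix the layout and then list the operations that one layer can perform on it.

\begin{definition}[Encoding]\label{def:enc}
The matrix $g_e(\xi)$ has one column for each variable. An array is stored as itself, a bit $b$ as $b\one$, and an index $j$ as $\chi_j$. The matrix also holds $P$, the constant columns $\one,\chi_0,\chi_1,\chi_{n_v},s^\circ$, and scratch columns equal to zero.
\end{definition}

We use the same letter for a bit and its column. There are four \emph{fetches}, which append new columns. In them, $a$ and the columns of $Y$ are fixed linear combinations of existing columns.

\paragraph{Read.} Append $\wt AY$ or $\wt A^\top Y$.

\paragraph{Shift.} Append $SY$, where $Y$ is Boolean.

\paragraph{Pool.} Append $\Pool(a;Y)$, each row of which is the mean of the rows $Y_k$ over $k\in\arg\max a$. Thus $\Pool(\chi_j;Y)$ copies row $j$ of $Y$ to all rows. Likewise, $\Max(a):=\Pool(a;a)$ and $\Min(a):=\Pool(-a;a)$ hold the largest and the smallest entry of $a$ in every row.

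\paragraph{Sign.} Append $\I[a>0]$.

\begin{definition}[Round]
A \emph{round} performs at most three fetches simultaneously. It then performs any fixed number of simultaneous assignments to old or new columns. The right side of an assignment is one of the following, applied entrywise:
\begin{itemize}
\item a fixed Boolean function of Boolean columns;
\item a fixed linear combination of columns, or the $\min$ or $\max$ of two such combinations.
\end{itemize}
A \emph{program} is a fixed sequence of rounds, after which all appended columns are discarded.
\end{definition}

\begin{lemma}[One round is one layer]\label{lem:round}
For every program of $\ell$ rounds there is a transformer with $\ell$ layers and 3 heads per layer that executes it exactly whenever:
\begin{itemize}
\item $2\le K\le N_{\max}$;
\item the input contains $P$, $\one$ and $\chi_0$, and the program does not assign to them;
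\item the scratch columns of the input are zero.
\end{itemize}
The scratch columns of the output are zero. The feature dimension depends only on the form of the program, and the weights depend only on the program and $\wh\delta$.
\end{lemma}

The proof is in Appendix~\ref{app:op}.

\section{Simulation}\label{sec:sim}

This section is not needed for the main theorems. It adapts the two procedures to their intended tasks. Every transformer here has 3 heads per layer and feature dimension $O(1)$, and works for all $H$ with $K\le N_{\max}$. The proofs are in Appendix~\ref{app:sim}.

\subsection{Visiting the Hyperedges at a Vertex}
A full scan of Algorithm~\ref{alg:deg} finds the lightest hyperedge at each vertex. To reduce a hypergraph to a graph, one needs instead, for a given vertex $u$, the edge lengths
\begin{equation}\label{eq:len}
c_i=\min\big(\{\Omega\}\cup\{w(e):u,i\in e\}\big).
\end{equation}
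These are obtained by executing line~\ref{ln:min} only when $u\in e_j$. We call this the scan \emph{rooted} at $u$.

\begin{lemma}[Rooted scan]\label{lem:root}
A 3-layer looped transformer simulates the rooted scan, with $u$ as an additional index variable.
\end{lemma}

\subsection{Recognizing Helly Hypergraphs}\label{sec:recog}
Algorithm~\ref{alg:helly} begins by reading the zero column $\wt A_{*,0}$, so it always returns $0$. A different starting point would not help: line~\ref{ln:test} rejects two disjoint hyperedges, although these form a Helly hypergraph. To obtain the test of Berge and Duchet, define for $x,y\in U$
\[
\langle x,y\rangle=\{i\in U:\text{every hyperedge containing $x$ and $y$ contains $i$}\}.
\]
The \emph{repaired} algorithm sets $h_1,h_2,h_3$ in line~\ref{ln:sets} to the indicators of $\langle x,y\rangle$, $\langle y,v\rangle$, $\langle v,x\rangle$.

\begin{theorem}[Helly recognition]\label{thm:recog}
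A 6-layer looped transformer simulates the repaired algorithm. It halts after $O(n_v^3)$ passes, with $\helly=1$ if and only if $H$ is Helly.
\end{theorem}

\subsection{Dijkstra's Algorithm}\label{sec:dij}
The length of a path in $H$ is the total weight of the hyperedges it uses. Algorithm~\ref{alg:dij} is Dijkstra's algorithm~\cite{dij59} with the edge lengths~\eqref{eq:len} supplied by the rooted scan. We use our own listing, because the one in~\cite{hls25} calls the unrooted scan. The encoding additionally holds the constant column $\iota=(0,1,\dots,K-1)^\top$.

\begin{algorithm}[!ht]
\caption{Dijkstra's algorithm on a hypergraph}\label{alg:dij}
\begin{algorithmic}[1]
\State $\dist\gets\Omega(\one-\chi_{\rm start})$; $\prev\gets\iota$; $\done_i\gets\I[i\notin[n_v]]$; $\tau\gets0$; initialize Algorithm~\ref{alg:deg}
\While{$\tau=0$}
\State $u\gets$ the least index minimizing $\dist_i$ subject to $\done_i=0$
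\State perform one step of the scan rooted at $u$
\If{$t=1$}
\State \textbf{for all} $i$ with $\dist_u+c_i<\dist_i$ \textbf{do} $\dist_i\gets\dist_u+c_i$; $\prev_i\gets u$
\State $\done_u\gets1$
\EndIf
\State $\tau\gets\I[\done\text{ has no zero entry}]$
\EndWhile
\State \Return $\prev,\dist$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dijkstra's algorithm]\label{thm:dij}
A 9-layer looped transformer simulates Algorithm~\ref{alg:dij}. It halts after $n_vn_e$ passes and gives shortest paths to all vertices at distance less than $\Omega$ from the start.
\end{theorem}

\section{Conclusion}\label{sec:concl}
When indices are one-hot columns and bits are constant columns, the hypergraph procedures of~\cite{hls25} need only four kinds of fetch, and each fetch is one attention head. The rest of each procedure acts on single rows. Both main theorems then reduce to checking three rounds against the pseudocode.

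\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendices~\ref{app:op} and~\ref{app:main} prove the main theorems. Appendix~\ref{app:sim} proves the additional results of Section~\ref{sec:sim}.

\section{Missing Proof in Key Operation Implementation}\label{app:op}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Reserve a separate scratch column for each column that the program appends.

\emph{Fetches.} Let $Q,L\in\R^{K\times2}$ and $V$ have columns that are fixed linear combinations of the columns of $X$. Choose the weights so that $XW_Q=Q$ and $XW_K=L$, and so that $XW_V$ has $V$ in the reserved columns and zeros elsewhere. The head then writes $o=M\sigma(QL^\top)V$ into those columns and changes nothing else. We use the following heads, padding a one-column $Q$ or $L$ with a zero column.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Fetch & $M$ & $Q$ & $L$ & $V$ & Result\\
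\midrule
Read & $\wt A$ or $\wt A^\top$ & $P$ & $P$ & $Y$ & $o$\\
Shift & $I_K$ & $P$ & $PR$ & $Y$ & $\phi(o-\chi_0)$, in each column\\
Pool & $I_K$ & $\one$ & $a$ & $Y$ & $o$\\
Sign & $I_K$ & $a$ & $\chi_0$ & $\chi_0$ & $\phi(2o-\one)$\\
\bottomrule
\end{tabular}
\end{center}
Since $K\le N_{\max}$, any $K$ consecutive $p_i$ are distinct unit vectors. Among them, each has its largest inner product only with itself. We check the four cases.
\begin{itemize}
\item \emph{Read.} We have $\sigma(PP^\top)=I_K$.
\item \emph{Shift.} Row $k$ of $PR$ is $p_{k+1}$, so each row $i\ge1$ receives row $i-1$ of $Y$. Row $0$ receives values in $[0,1]$, which $\phi(o-\chi_0)$ sets to zero.
\item \emph{Pool.} Every row of $QL^\top$ is $a^\top$.
\item \emph{Sign.} Row $i$ of $QL^\top$ is $(a_i,0,\dots,0)$. So $o_i$ is $1$, $1/K$ or $0$ according as $a_i$ is positive, zero or negative, and $1/K\le1/2$.
\end{itemize}

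\emph{Assignments.} The MLP acts on each row separately. Any value can be carried through a hidden layer as $z=\phi(z)-\phi(-z)$, and carrying the column $\one$ supplies biases. The first hidden layer computes the results listed in the table. The second computes the right sides of the assignments, using
\[
\max(a,b)=a+\phi(b-a),\qquad \min(a,b)=a-\phi(a-b),
\]
and, for a Boolean function $F$ of bits $b_1,\dots,b_m$,
\[
F(b)=\sum_{\beta\in F^{-1}(1)}\phi\Big(1-\sum_{k:\beta_k=0}b_k-\sum_{k:\beta_k=1}(1-b_k)\Big).
\]
The last identity holds because the summand for $\beta$ is $\I[b=\beta]$. The third hidden layer only carries values. The matrix $W^{(4)}$ outputs the desired row minus the MLP's input row, so the residual connection leaves the desired row. In the last round, the desired value of each scratch column is zero.

The number of columns and hidden units depends only on the form of the program. Take $d$ to be the largest width that occurs, and pad all weight matrices with zeros.
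\end{proof}

\section{Missing Proof in Main Results}\label{app:main}

By Lemma~\ref{lem:round}, it suffices to write one step of each algorithm as three rounds.

\subsection{Degradation}

\begin{theorem}[Degradation, formal version of Theorem~\ref{thm:deg}]\label{thm:deg:formal}
Fix $\wh\delta,\Omega>0$. There is a transformer with 3 layers, 3 heads per layer and feature dimension an absolute constant that satisfies~\eqref{eq:sim} for Algorithm~\ref{alg:deg} whenever:
\begin{itemize}
\item $H$ is a weighted hypergraph with $K\le N_{\max}$;
\item the state has $c\in[0,\Omega]^K$ and $0\le j\le n_e$, with $t=1$ if $j=n_e$.
\end{itemize}
The second condition holds throughout every run.
\end{theorem}

\begin{proof}
During a run, $c$ stays in $[0,\Omega]^K$ and the zeros of $s$ are at $j+1,\dots,n_e$. This gives the last claim. The program is as follows.

\emph{Round 1.} Fetch $S\chi_j$. Writing $J$ for the Boolean expression $(t\,?\,\chi_1:S\chi_j)$, assign
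\[
\chi_j\gets J,\qquad s\gets J\vee(t\,?\,s^\circ:s),\qquad
t_{\min}\gets t_{\min}\wedge\neg t,\qquad c\gets\max(c,\Omega t).
\]
Since $c\in[0,\Omega]^K$, this performs lines~\ref{ln:reset} and~\ref{ln:inc}.

\emph{Round 2.} Fetch $a=\wt A\chi_j$ and $m=\Min(s)$. Assign $t\gets m$ and $t_{\min}\gets t_{\min}\wedge m$. This performs line~\ref{ln:term}, which shares no variable with lines~\ref{ln:val} and~\ref{ln:min}.

\emph{Round 3.} Fetch $b=\I[a>0]$. Assign
\[
\iszero\gets\one-b,\qquad \val\gets a+\Omega(\one-b),\qquad c\gets\min\big(c,\ a+\Omega(\one-b)\big).
\]
The column $a=\wt A_{*,j}$ vanishes wherever $b$ does, so this performs lines~\ref{ln:val} and~\ref{ln:min}.
\end{proof}

\subsection{Helly}

\begin{theorem}[Helly, formal version of Theorem~\ref{thm:helly}]\label{thm:helly:formal}
Fix $\wh\delta>0$. There is a transformer with 3 layers, 3 heads per layer and feature dimension an absolute constant that satisfies~\eqref{eq:sim} for Algorithm~\ref{alg:helly} whenever:
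\begin{itemize}
\item $H$ is a weighted hypergraph with $K\le N_{\max}$;
\item the state has $0\le x<n_v$ and $0\le y,v\le n_v$.
\end{itemize}
The second condition holds initially and is preserved until termination.
\end{theorem}

\begin{proof}
\emph{Round 1.} Fetch $\wt A(\chi_x,\chi_y,\chi_v)$ and $S(\chi_x,\chi_y,\chi_v)=(\chi_{x+1},\chi_{y+1},\chi_{v+1})$.

\emph{Round 2.} Fetch the signs $h_1,h_2,h_3$ of the three columns just read. This performs line~\ref{ln:sets}. Assign $g\gets h_1\wedge h_2\wedge h_3$.

\emph{Round 3.} Fetch $\chi_{x+2}=S\chi_{x+1}$, $m=\Max(g)$, and $(\alpha,\beta,\gamma)=\Pool(\chi_{n_v};\chi_v,\chi_y,\chi_{x+1})$. The columns $\alpha,\beta,\gamma$ are the bits $\I[v=n_v]$, $\I[y=n_v]$ and $\I[x+1=n_v]$. Assign
\[
(\chi_x,\chi_y,\chi_v)\gets
\begin{cases}
(\chi_x,\chi_y,\chi_{v+1})&\text{if }\alpha=0,\\
(\chi_x,\chi_{y+1},\chi_1)&\text{if }\alpha=1,\ \beta=0,\\
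(\chi_{x+1},\chi_{x+2},\chi_1)&\text{if }\alpha=\beta=1,
\end{cases}
\qquad
\begin{aligned}
\helly&\gets\helly\wedge m,\\
t&\gets t\vee\neg m\vee(\alpha\wedge\beta\wedge\gamma).
\end{aligned}
\]
These are entrywise Boolean functions, and they perform lines~\ref{ln:test}--\ref{ln:last}. The new indices are at most $n_v+1\le K$, so they are encoded correctly. They leave the stated range only if $\alpha=\beta=\gamma=1$, and then $t=1$.
\end{proof}

\section{Missing Proof in Simulation}\label{app:sim}

\subsection{Visiting the Hyperedges at a Vertex}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Add one fetch to each round in the proof of Theorem~\ref{thm:deg:formal}: first $r=\wt A^\top\chi_u$, then $\rho=\Pool(\chi_j;r)=\wt A_{u,j}\one$, and then $b'=\I[\rho>0]$. The column $b'$ is the bit $\I[u\in e_j]$. Change the last assignment to
\[
c\gets\min\big(c,\ a+\Omega(\one-b)+\Omega(\one-b')\big).
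\]
If $b'=1$, this is the old assignment. If $b'=0$, it leaves $c$ unchanged, because $c\le\Omega$.
\end{proof}

\subsection{Recognizing Helly Hypergraphs}

We include the classical proof of the criterion that we use.

\begin{lemma}[Berge and Duchet~\cite{bd75}]\label{lem:bd}
Let $T(x,y,v)=\langle x,y\rangle\cap\langle y,v\rangle\cap\langle v,x\rangle$. If $H$ is Helly, then $T(x,y,v)\ne\emptyset$ for all $x,y,v\in U$. Otherwise $T(x,y,v)=\emptyset$ for some distinct $x,y,v\in[n_v]$.
\end{lemma}

\begin{proof}
The set $T(x,y,v)$ is the intersection of the hyperedges that contain one of $\{x,y\}$, $\{y,v\}$, $\{v,x\}$, and it equals $U$ if there are none. Any two such hyperedges meet, which gives the first claim.

If $H$ is not Helly, take a minimal intersecting family $\mathcal F$ with no common vertex. It has three distinct members $e,e',e''$. By minimality, the families $\mathcal F\setminus\{e\}$, $\mathcal F\setminus\{e'\}$ and $\mathcal F\setminus\{e''\}$ have common vertices $x$, $y$ and $v$, respectively. These are distinct, since a repeated one would lie in every member of $\mathcal F$. Each member of $\mathcal F$ contains at least two of them, so $T(x,y,v)\subseteq\bigcap\mathcal F=\emptyset$.
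\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recog}]
Unless it rejects earlier, the loop visits all triples with $1\le x<y\le n_v$ and $v\in[n_v]$, in $O(n_v^3)$ steps. Since $T$ is symmetric, Lemma~\ref{lem:bd} shows that the answer is correct.

For the simulation, use $\wt A^\top$ in place of $\wt A$ in Round 1 of Theorem~\ref{thm:helly:formal}. The signs fetched in Round 2 are then the indicators $r_x,r_y,r_v$ of the sets of hyperedges containing $x$, $y$ and $v$. In that round, assign
\[
(f_1,f_2,f_3)\gets(r_x\wedge r_y,\ r_y\wedge r_v,\ r_v\wedge r_x).
\]
For $k=1,2,3$, fetch $a_k=\wt Af_k$ in Round 3, $m_k=\Max(a_k)$ in Round 4, and $b_k=\I[m_k-a_k>0]$ in Round 5.

Entry $i$ of $a_1$ is the total weight of the hyperedges containing $x$, $y$ and $i$. It is at most entry $x$. As the weights are positive, equality holds exactly when $i\in\langle x,y\rangle$. Hence $h_1=\neg b_1$, and likewise $h_2=\neg b_2$ and $h_3=\neg b_3$. Assign $g\gets\neg(b_1\vee b_2\vee b_3)$ in Round 5, and finish with the last round of Theorem~\ref{thm:helly:formal}.
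\end{proof}

\subsection{Dijkstra's Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:dij}]
The arrays $\dist$ and $\done$ change only at the end of a scan, so $u$ is fixed during each scan. Each block of $n_e$ iterations is therefore one iteration of Dijkstra's algorithm for the lengths~\eqref{eq:len}, with $\Omega$ as infinity. This gives the output and the number of passes.

Put $N=N_{\max}$. At the start of an iteration we have $0\le\dist\le\Omega$ and $0\le\prev<N$, and $\done$ has a zero entry.

\emph{Rounds 1--4.} With the abbreviations $\kappa=\dist+2\Omega\,\done$ and $\eta=\iota+Nq$, fetch in turn
\[
\mu=\Min(\kappa),\qquad q=\I[\kappa-\mu>0],\qquad \nu=\Min(\eta),\qquad \I[\eta-\nu>0].
\]
The zeros of $q$ are the indices that minimize $\dist_i$ subject to $\done_i=0$. Their least element $u$ is the unique minimizer of $\eta$. So $\mu=\dist_u\one$ and $\nu=u\one$, and the last column is $\one-\chi_u$, from which we assign $\chi_u$.

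\emph{Rounds 5--7.} Perform one step of the rooted scan, as in Lemma~\ref{lem:root}.

\emph{Round 8.} With $z=\mu+c+\Omega(\one-t)$, fetch $\lambda=\I[\dist-z>0]$. If $t=0$, then $z\ge\Omega$ and $\lambda=0$. If $t=1$, then $\lambda$ marks the entries to be improved. Assign
\[
\dist\gets\min(\dist,z),\qquad \done\gets\done\vee(t\wedge\chi_u),\qquad
\prev\gets\min\big(\prev,\ \nu+N(\one-\lambda)\big).
\]

\emph{Round 9.} Fetch $\Min(\done)$ and assign it to $\tau$. Also assign $\prev\gets\max(\prev,\ \nu-N(\one-\lambda))$. Together, the two assignments to $\prev$ set it to $u$ where $\lambda=1$ and leave it unchanged elsewhere.

Lemma~\ref{lem:round} turns these nine rounds into nine layers.
\end{proof}

\section{Impact Statement}
This paper simplifies proofs about what a class of networks can represent. It does not address whether training finds these weights, and it involves no data or deployed system.

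\end{document}
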